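\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\ave}{\mathop{\mathrm{ave}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bb}{\bs{\beta}}
\newcommand{\bt}{\bs{\theta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A uniform Chernoff--Savage theorem for $t$-process functional regression under Gaussian scale mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Student $t$-process with estimated degrees of freedom $\nu$ is often fitted to curves that follow some other heavy-tailed process. We study this fit as the number of subjects grows, when each has $n$ measurements from a scale mixture of Gaussian processes and the scales are independent of the covariates. For every $n$ and every nondegenerate mixing law with finite mean, it estimates the marginal mean strictly more efficiently than the Gaussian process fit. For $n\ge5$ the relative efficiency exceeds $1+n/\{\nu(\nu+n)\}$ at the limiting value of $\nu$, and the constant in this gain is optimal. If the design matrix of each subject has uniformly full column rank, the fit is asymptotically at least as concentrated as generalized least squares uniformly over all scale configurations, with no moment condition. For the shape parameters of a common covariance matrix, the worst relative efficiency is exactly $n/(n+2)$. Dominance can fail for other elliptical laws, and when one $\nu$ is shared by subjects with different $n$.
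\end{abstract}

\section{Introduction}

Heavy-tailed likelihoods are a standard tool for longitudinal and functional data. An analyst who uses one seldom believes that the tails have exactly the assumed form. It is therefore important to know whether a wrong heavy-tailed model can give a less precise answer than the Gaussian model it replaces. In this paper we answer this question for the Student $t$-process, within the class of scale mixtures of Gaussian processes.

The multivariate $t$ likelihood was advocated for regression by \citet{Lange89} and for mixed models by \citet{Pinheiro01}. \citet{Cao17} extended the Gaussian process functional regression (GPFR) model of \citet{Shi12} to a heavy-tailed process functional regression (HPFR) model, in which the Gaussian process of each subject is multiplied by a latent scale. Their simulations suggested that the choice of mixing law matters little, and that the heavy-tailed fit costs almost nothing on Gaussian data. On this evidence they recommended it over the Gaussian fit. Their theorem concerns information consistency and does not compare the two fits.

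The model for such a comparison is the theorem of \citet{Chernoff58}, by which normal-score rank procedures are never less efficient than their Gaussian counterparts. \citet{Hallin02} and \citet{Paindaveine06} extended it to elliptical location and shape. Adaptive estimators \citep{Bickel82} and score matching \citep{Feng24} also improve on least squares. The last two are designed to make the asymptotic variance small. A misspecified likelihood minimizes a Kullback--Leibler divergence instead, and this can lead to a poor variance \citep{Feng24}.

For the $t$ likelihood, consistency and sandwich variances under elliptical misspecification are known; see \citet{Amengual10} and \citet{Fiorentini19}, who also compare efficiencies with the Gaussian fit. \citet{Gagnon23} quantify the loss from a fixed $\nu$ on normal data. \citet{Hjort94} compares the normal and $t$ fits when the truth is close to normal. \citet{Bryan24} characterize the fixed weights that improve on ordinary least squares under normal heteroscedasticity, and relate them to the $t$ estimator with fixed scale and $\nu$. We have not found a published result that covers every mixing law when $\nu$ is estimated.

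We prove such a result for every number of measurements per subject, with an explicit lower bound on the gain when there are at least five. We then show that, under a rank condition on the designs, the comparison is uniform in the scales. One sample size then serves for all mixing laws, including those with infinite variance and those that produce a single extremely noisy subject. We also find the exact worst case for covariance shape parameters, where a loss does occur.

Section 2 sets up the model and Section 3 gives a numerical illustration. The theorems are stated in Section 4 and discussed in Section 5. The proofs are in the supplementary materials that follow.

\section{Model}

\subsection{The HPFR model}

Each of $M$ subjects is measured at $n$ points, which may differ between subjects. After the functional coefficients are expanded in a fixed basis, the HPFR model reads
\begin{equation}\label{model}
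\bs{y}_m=\bs{A}_m\bb_0+\bs{e}_m,\qquad
\bs{e}_m=S_m^{1/2}\bs{R}_m(\bt_0)^{1/2}\bs{z}_m,\qquad m=1,\ldots,M.
\end{equation}
Here $\bs{A}_m$ is an $n\times p$ design matrix, and the $\bs{z}_m$ are independent $\mathrm{N}_n(\bs0,\bs I)$ vectors, independent of the scales $S_m>0$. The matrix $\bs{R}_m(\bt)$ is the sum of the kernel, linear random-effect and error covariances, divided by the error variance. In the notation of \citet{Cao17}, $S_m=\phi_\varepsilon\kappa(r_m)$. Unless stated otherwise, the $S_m$ are independent copies of a variable $S$ with an unknown law $H$. A degenerate $H$ gives the GPFR model. Other choices give the $t$, slash and contaminated-normal processes.

We do not use the form of the kernel. We assume the following.
\begin{description}
\item[(C1)] The designs $(\bs{A}_m,\bs{R}_m(\cdot))$ are independent and identically distributed, and independent of the scales and of the $\bs z_m$. The $\bs{A}_m$ are bounded, and $\I=\E[\bs{A}_1^\top\bs{R}_1(\bt_0)^{-1}\bs{A}_1]$ is nonsingular.
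\item[(C2)] The parameter $\bt$ ranges over a compact Euclidean set containing $\bt_0$. The eigenvalues of $\bs{R}_m(\bt)$ lie in a fixed compact subset of $(0,\infty)$, and $\bs R_m$ is Lipschitz in $\bt$ with a nonrandom constant.
\item[(C3)] If $\bs{R}_1(\bt)$ is almost surely a fixed multiple of $\bs{R}_1(\bt_0)$, then $\bt=\bt_0$.
\end{description}
A design common to all subjects is allowed. So is ordinary linear regression, where $n=1$ and $\bs R_m=1$.

\subsection{The Gaussian and $t$-process fits}

Throughout we write
\[
a=n/2,\qquad b=\nu/2,\qquad c=a+b,\qquad w=b/c,\qquad \bar w=a/c .
\]
Let $d_m=(\bs{y}_m-\bs{A}_m\bb)^\top\bs{R}_m(\bt)^{-1}(\bs{y}_m-\bs{A}_m\bb)$. Up to a constant, the $t$-process log-likelihood of subject $m$ is
\[
\ell_m=\log\frac{\Gamma(c)}{\Gamma(b)}-a\log(b\sigma^2)-\frac12\log|\bs{R}_m(\bt)|-c\log\Big(1+\frac{d_m}{\nu\sigma^2}\Big),
\]
with the Gaussian log-likelihood as its value at $\nu=\infty$. The \emph{$t$-process fit} $(\widehat\bb,\widehat\bt,\widehat\sigma,\widehat\nu)$ maximizes $\sum_m\ell_m$ over $\bb\in\mathbb{R}^p$, $\bt$, $\sigma>0$ and $\nu\in[\nu_0,\infty]$. The floor $\nu_0$ is any fixed positive number; it ensures that a maximizer exists for large $M$. The \emph{Gaussian fit} holds $\nu$ at $\infty$.

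Let $\widetilde\bb$ be the generalized least squares (GLS) estimator that uses the true matrices $\bs R_m(\bt_0)$. If $\E S<\infty$, it is the best linear unbiased estimator. Both it and the Gaussian fit then have asymptotic covariance $(\E S)\,\I^{-1}$.

To describe the limit of the $t$-process fit, let $X\sim\mathrm{Gamma}(a,1)$ be independent of $S$, and put
\[
U=\frac{SX}{b\sigma^2},\qquad W=\frac1{1+U},\qquad B=1-W .
\]
The ratio $W/w$ is the weight that the EM algorithm gives to a subject. Let $\T_H$ be the set of \emph{pseudo-true values}, that is, the maximizers over $\sigma>0$ and $\nu\in[\nu_0,\infty]$ of
\begin{equation}\label{LH}
L_H(\sigma,\nu)=\log\frac{\Gamma(c)}{\Gamma(b)}-a\log(b\sigma^2)-c\,\E\log(1+U).
\end{equation}
We do not assume that the maximizer is unique. At a point of $\T_H$, the score for $\bb$ has expected negative derivative $\alpha\I$ and covariance $\gamma\I$, where
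\[
\alpha=\frac{\E[XW]}{aw\sigma^2},\qquad \gamma=\frac{\E[SXW^2]}{aw^2\sigma^4}.
\]
The sandwich covariance is $V_\beta\I^{-1}$ with $V_\beta=\gamma/\alpha^2$. The efficiency relative to the Gaussian fit is
\[
\eff_\beta=\E S/V_\beta .
\]

\section{An illustrative example}

One simulation of \citet{Cao17} has $n=31$ and $M=20$. For Gaussian data, their Table 2 gives the same root mean squared error, $0.055$, for the Gaussian fit and for the $t$-process fit with estimated $\nu$. For $t$-process data with $\nu=4$ the errors are $0.076$ and $0.056$, whose squared ratio is $1.84$. This is close to the efficiency under a correct $t$ model, $bc/\{(b-1)(c+1)\}=1.89$.

Now suppose that the mixing law is unknown, and we know only that $\widehat\nu$ settles at $4$. Theorem~\ref{t1} guarantees an efficiency above $1+31/140=1.22$ for every linear functional of the mean curve. Theorem~\ref{t3} guarantees an efficiency above $31/33$ for the covariance shape parameters, whatever the value of $\nu$, provided $\E S^2<\infty$.

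\section{Efficiency of the $t$-process fit}

\subsection{The population-average inferences}

Let $\mathcal K$ be the class of convex Borel subsets of $\mathbb R^p$ that are symmetric about the origin.

\begin{theorem}\label{t1}
Assume (C1)--(C3). Let $n\ge1$ and $\nu_0>0$, and let $H$ be any nondegenerate law on $(0,\infty)$ with finite mean.
\begin{description}
\item[(a)] The set $\T_H$ is finite and nonempty. At each of its points $\nu<\infty$ and $\eff_\beta>1$. If $n\ge5$, then
\begin{equation}\label{gain}
\eff_\beta>1+\frac{n}{\nu(\nu+n)}.
\end{equation}
\item[(b)] Let $\bar V=\max_{\T_H}V_\beta$, so that $\bar V<\E S$. For every $K\in\mathcal K$,
\[
\liminf_{M\to\infty}\Pp\{\sqrt M(\widehat\bb-\bb_0)\in K\}\ge \Pp\{\mathrm N_p(\bs0,\bar V\I^{-1})\in K\}.
\]
If $\T_H$ is a single point, then $\sqrt M(\widehat\bb-\bb_0)\to\mathrm N_p(\bs0,V_\beta\I^{-1})$ in distribution.
\item[(c)] If also $\E S^{-1}<\infty$, then $\eff_\beta\to\E S\,\E S^{-1}$ as $n\to\infty$. If the last term of \eqref{gain} is multiplied by any constant greater than one, the inequality fails for some $n\ge5$ and $H$.
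\end{description}
\end{theorem}

The limit in (c) is the efficiency of weighted least squares with all scales known. For degenerate $H$, the proof shows that the two fits of $\bb$ have the same limit law.

Theorem~\ref{t1} fixes $H$ before $M$ grows. It leaves open that for each $M$ some mixing law makes the $t$-process fit much worse. Natural candidates are laws near the Gaussian boundary, laws with rare extreme scales, and laws at which the likelihood has competing maxima. The next theorem excludes all of these, under one more condition.
\begin{description}
\item[(C4)] The eigenvalues of $\bs A_m^\top\bs A_m$ are bounded below by a positive constant.
\end{description}
This holds, for example, for a common mean curve whose basis functions are linearly independent on a common grid.

\begin{theorem}\label{t2}
Assume (C1)--(C4), and fix $n\ge1$ and $\nu_0>0$. Write $\Pp_{\bs s}$ for probability when $(S_1,\ldots,S_M)=\bs s$. Then
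\[
\lim_{M\to\infty}\ \sup_{\bs s\in(0,\infty)^M}\ \sup_{K\in\mathcal K}
\Big\{\Pp_{\bs s}(\widetilde\bb-\bb_0\in K)-\Pp_{\bs s}(\widehat\bb-\bb_0\in K)\Big\}=0 .
\]
\end{theorem}

Averaging over $\bs s$ gives the same statement uniformly over all mixing laws, with no moment condition. The sets $K$ include all bands and all norm balls around the true mean curve. Note that $\widetilde\bb$ is given $\bt_0$, while $\widehat\bb$ has to estimate it.

\subsection{The subject-specific inferences}

Both fits predict a subject's curve by the same function of $(\bb,\bt)$ and of that subject's data. It remains to compare the estimators of $\bt$. At a point of $\T_H$, put
\[
V_\theta=\frac{a(a+1)\,\E B^2}{(\E[XB])^2},\qquad \eff_\theta=\frac{\E S^2}{(\E S)^2\,V_\theta}.
\]
The factor $V_\theta$ is the usual one for an M-estimator of shape \citep{Tyler83}.

\begin{theorem}\label{t3}
In the setting of Theorem~\ref{t1}, let $n\ge2$ and $\E S^2<\infty$. Suppose that $\bs R_m=\bs R$ is common to all subjects and twice continuously differentiable near the interior point $\bt_0$. Suppose also that $\bs R(\bt_0)$ and its first partial derivatives are linearly independent.
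\begin{description}
\item[(a)] There is a positive definite matrix $\I_\theta$ such that the Gaussian fit of $\bt$ has asymptotic covariance $\E S^2(\E S)^{-2}\I_\theta^{-1}$. If $\T_H$ is a single point, then $\widehat\bt$ has asymptotic covariance $V_\theta\I_\theta^{-1}$. In both cases the estimators of $\bb$ and $\bt$ are asymptotically normal and independent.
\item[(b)] At every point of $\T_H$, $\eff_\theta>n/(n+2)$. For each $n$ and $\nu_0$, the infimum of $\eff_\theta$ over $H$ equals $n/(n+2)$.
\end{description}
\end{theorem}

The constant is also the Gaussian efficiency of the shape estimator of \citet{Tyler87}. Suppose that $\T_H$ is a single point, and hold the data of a new subject fixed. By the delta method, the asymptotic variance of the predictor is the sum of a part due to $\bb$ and a part due to $\bt$. Relative to the Gaussian fit, the $t$-process fit never increases the first part, and multiplies the second by less than $1+2/n$.

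\subsection{Unequal numbers of measurements and other elliptical laws}

Suppose that the subjects form finitely many groups. Group $g$ has proportion $q_g$, $n_g$ measurements per subject, a mixing law with finite mean $\mu_g$, and information matrix $\I_g$, with $\sum_gq_g\I_g$ nonsingular. GLS then has asymptotic covariance $(\sum_gq_g\I_g/\mu_g)^{-1}$. The following statements concern the sandwich covariance for $\bb$ at the pseudo-true values of $(\sigma,\nu)$.

\begin{theorem}\label{t4}
\begin{description}
\item[]
\item[(a)] If every $n_g\ge4$ and each group has its own $(\sigma,\nu)$, then the sandwich covariance is at most that of GLS in the positive semidefinite order.
\item[(b)] If the groups share one $(\sigma,\nu)$, this can fail, even for two groups with the same mixing law.
\item[(c)] For every $n$ there is a spherical error law on $\mathbb R^n$ with bounded support for which the sandwich covariance exceeds that of GLS.
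\end{description}
\end{theorem}

By (c), ellipticity alone does not give Theorem~\ref{t1}. The Gaussian factor in \eqref{model} is needed.

\section{Concluding remarks and discussion}

The results support the recommendation of \citet{Cao17} in a precise form. With equal numbers of measurements, the $t$-process fit loses no asymptotic efficiency for the marginal mean anywhere in their model class. Under (C4) this holds uniformly. Estimating $\nu$ is essential, because any fixed finite value loses on Gaussian data. When the numbers of measurements differ, Theorem~\ref{t4} favours a separate $(\sigma,\nu)$ for each number.

The reason for the dominance is as follows. The likelihood equation for $\nu$ fixes the gap between the logarithm of the mean EM weight and the mean of its logarithm. A given gap forces either the weights to vary or the variance of the data to be large, and both favour the $t$-process fit. The Gaussian factor supplies a minimum variation in the weights, which is enough to settle the comparison.

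Our results have limits. They take $n$ and $p$ fixed as $M$ grows, and Theorem~\ref{t2} gives no rate. They concern outlying scales, and do not cover shifted curves or scales that depend on the covariates. They compare precision and do not establish the coverage of prediction intervals. We do not know whether the slash likelihood has the same dominance property.

\appendix
\section*{Supplementary materials}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{section}{0}

\section{The pseudo-true values}

In Sections S1 and S2, $H$ is a nondegenerate law on $[0,\infty)$ with finite mean. We allow an atom at zero because such laws arise as limits in Theorem~\ref{t2}. We write $\psi$ for the digamma function and $w_0=\nu_0/(\nu_0+n)$. Integration by parts against the gamma density gives
\begin{equation}\label{stein}
\E[(X-a)W\mid S]=-\E[WB\mid S].
\end{equation}

\begin{lemma}\label{l1}
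No point of $\T_H$ has $\nu=\infty$. For each $\epsilon>0$, only finitely many points have $\sigma\ge\epsilon$. If $H(\{0\})=0$, then $\T_H$ is finite and nonempty. At each point of $\T_H$,
\begin{equation}\label{score}
\E W=w,\qquad \E\log(1+U)\ge\psi(c)-\psi(b),
\end{equation}
with equality in the second relation if $\nu>\nu_0$.
\end{lemma}

\begin{proof}
By dominated convergence, $L_H$ is continuous, including at $\nu=\infty$. The best Gaussian scale is $\sigma^2=\E S$. At this scale $d=2SX/\sigma^2$ satisfies $\E d=n$ and $\E d^2>n(n+2)$. As $\nu\to\infty$,
\[
\nu\{L_H(\sigma,\nu)-L_H(\sigma,\infty)\}\ge\frac{n(n-2)}4+\frac\nu2\,\E\Big[d-\nu\log\Big(1+\frac d\nu\Big)\Big]-\frac n2\,\E d+o(1).
\]
By Fatou's lemma, the lower limit of the right side is at least $\{\E d^2-n(n+2)\}/4>0$. So $\nu=\infty$ is not optimal.

Differentiating \eqref{LH} in $b\sigma^2$, and in $b$ with $b\sigma^2$ fixed, gives \eqref{score}. By Jensen's inequality, $\E W=w$ implies $\sigma^2\le\E S$. Hence $\T_H\cap\{\sigma\ge\epsilon\}$ is compact.

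The function $L_H$ is strictly concave in $\log\sigma$. It has a maximizer $\sigma(\nu)$ exactly when $w>H(\{0\})$. On this interval of $\nu$, the function $\sigma(\nu)$ is real analytic, and it is continuous at $\infty$. The profile $L_H(\sigma(\nu),\nu)$ is therefore analytic, and it is not constant by the first paragraph. So its maximizers are isolated, which gives finiteness. If $H(\{0\})=0$, then $\sigma(\nu)$ is positive and continuous on all of $[\nu_0,\infty]$, and the remaining claim follows.
\end{proof}

Fix a point of $\T_H$ and define
\[
\xi=\frac{\Var W}{w\bar w}\in(0,1),\qquad x=\frac{1-\xi}c,\qquad \eta=\frac{\E S}{\sigma^2}-1 .
\]
Then $\E[WB]=w\bar w(1-\xi)$. By \eqref{stein}, $\E[XW]=aw(1-x)$, so $0<x<1$. Also $SXW^2=b\sigma^2WB$. Therefore
\begin{equation}\label{effform}
\alpha=\frac{1-x}{\sigma^2},\qquad\gamma=\frac{1-\xi}{\sigma^2},\qquad
\eff_\beta=\frac{1+\eta}{F},\qquad F=\frac{1-\xi}{(1-x)^2}=\frac{cx}{(1-x)^2}.
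\end{equation}
The weight $Z=W/w$ has mean one, and
\begin{equation}\label{Zmom}
\E(Z-1)^2=\frac{\bar w\xi}{w},\qquad \E\frac{(Z-1)^2}{Z}=\E\frac1Z-1=\bar w\eta .
\end{equation}
Let $G=\E[Z-1-\log Z]$. We have $z-1-\log z=(z-1)^2\rho(z)$, where $\rho(z)=\int_0^1u(uz+1-u)^{-1}du$. The second relation in \eqref{score} says that
\begin{equation}\label{gap}
G\ge\int_b^c\{\psi'(u)-1/u\}\,du,
\end{equation}
with equality if $\nu>\nu_0$.

\begin{lemma}\label{l2}
Let $k=1+(1/b+1/c)/9$ if $b\ge1/2$, and $k=1$ otherwise. At each point of $\T_H$:
\begin{description}
\item[(a)] $\xi\ge bx^2$;
\item[(b)] $\eta\ge1/(2b)$ and $b^2c\,\xi\eta^2\ge k^3$;
\item[(c)] $1+\eta\ge be^{-\psi(b)}(c/b)^{1/n}$;
\item[(d)] if $n=1$, then $x\le1/(b+1)$.
\end{description}
\end{lemma}

\begin{proof}
(a) By \eqref{stein} and the Cauchy--Schwarz inequality, $(\E[WB])^2\le a\Var W$, which is (a). This is a variance bound of the type in \citet{Cacoullos82}.

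(b) The function $\phi(u)=\psi'(u)-1/u-1/(2u^2)$ vanishes at infinity, and
\[
\phi(u)-\phi(u+1)=\frac1{2u^2(u+1)^2}.
\]
For $u\ge1/2$ this difference is at least $\{u^{-3}-(u+1)^{-3}\}/9$, because $3+1/\{u(u+1)\}\le9/2$. Summing shows that $\phi>0$, and that $\phi(u)\ge1/(9u^3)$ for $u\ge1/2$. So \eqref{gap} gives $G\ge\bar wk/(2b)$.

Since $\rho(z)\le1/z$, we get $G\le\bar w\eta$, which proves the first inequality. Next, $z-1-\log z\le(z-1)^2z^{-2/3}/2$. Indeed, the right side minus the left vanishes at $1$ and has derivative
\[
\frac{z-1}{z}\Big(\frac23z^{1/3}+\frac13z^{-2/3}-1\Big),
\]
and the bracket is nonnegative. H\"older's inequality and \eqref{Zmom} now give $2G\le\bar w(\xi/w)^{1/3}\eta^{2/3}$. This proves the second inequality.

(c) The maximum of $L_H$ is at least the best Gaussian value, $-a\log\E S-a$. With \eqref{score}, this gives
\begin{align*}
a\log(1+\eta)&\ge c\{\psi(c)-\psi(b)\}-\log\frac{\Gamma(c)}{\Gamma(b)}+a\log b-a\\
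&=a\{\log b-\psi(b)\}+\int_b^c\{u\psi'(u)-1\}\,du .
\end{align*}
Since $\phi>0$, the integral is at least $\frac12\log(c/b)$.

(d) Given $S>0$, put $r^2=\nu\sigma^2/S$ and $f=\E[W\mid S]$. Then $f=\E\{r^2/(r^2+z^2)\}$ for a standard normal $z$, so $f/r$ is the Mills ratio at $r$. \citet{Sampford53} proved that this ratio is less than $4/(3r+\sqrt{r^2+8})$. It follows that $(1-f)(2-f)>f^2/r^2$. Since $XW=r^2B/2$, \eqref{stein} gives
\[
\E[WB\mid S]=\frac{f-r^2(1-f)}2\le\frac{f(1-f)}{2-f}.
\]
The final bound also holds when $S=0$, and it is concave in $f$. By Jensen's inequality, $w\bar w(1-\xi)\le w\bar w/(1+\bar w)$. Hence $x\le1/(c+a)=1/(b+1)$.
\end{proof}

\section{Proof of Theorem \ref{t1}(a)}

Part (a) follows from Lemma~\ref{l1} and the next two lemmas.

\begin{lemma}\label{l3}
If $n\ge4$, then $2\alpha-\gamma>1/\E S$ and $\eff_\beta>1$. If $n\ge5$, then \eqref{gain} holds.
\end{lemma}

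\begin{proof}
Since $\alpha^2/\gamma\ge2\alpha-\gamma$, the first inequality implies $\eff_\beta>1$. By \eqref{effform}, we must show that $1+\eta>F_1$ when $a\ge2$, and that $1+\eta>F_2$ when $a\ge5/2$, where
\[
F_1=\frac1{1+\xi-2x},\qquad F_2=\Big(1+\frac1{2b}-\frac1{2c}\Big)F .
\]
Fix $a$ and $b$, and substitute $x=(1-\xi)/c$. Since $c>2$, both $F_j$ are positive convex functions of $\xi\in(0,1)$. For $\xi\ge2/c$ we have $F_1\le1$ and $F\le1$, so $F_j<1+1/(2b)\le1+\eta$.

Now let $\xi<2/c$. By Lemma~\ref{l2}(a), $\xi\ge\xi_0$, where $\xi_0$ is the root in $(0,1)$ of $\xi=bx^2$. By Lemma~\ref{l2}(b) and the arithmetic--geometric mean inequality, $2b\eta+c\xi\ge3$. It is thus enough to show that
\[
D_j(\xi)=2b+3-c\xi-2bF_j
\]
is positive on $[\xi_0,2/c]$. It is concave, and positive at $2/c$ by the previous paragraph. So only $\xi_0$ needs checking.

At $\xi_0$ put $q=bx$. Then $\xi_0=qx$, $c\xi_0=q(1-qx)$ and $q(1+x)=1-ax$. In particular $0<q<1$ and $ax<1$. Substitution gives
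\begin{align*}
(1+\xi_0-2x)D_1&=(1-q)(3-2q)-x(6-5q)-q^2x^2(2-q)\\
&=x\{(a-2)(3-2q)+q(2-q)(2-qx)\},\\[4pt]
(1-x)^2D_2&=\{2+x(1-x)^2\}q^2-(4-5x+x^2)q+2-6x+3x^2\\
&=\frac{x^2}{(1+x)^2}\big[(2a-5)(a+1)+x\{a^2(1-x)^2-ax+3x\}\big].
\end{align*}
The first expression is positive for $a\ge2$. The second is positive for $a\ge5/2$, because $a(1-x)>a-1>1>ax$.
\end{proof}

\begin{lemma}\label{l4}
If $n\le3$, then $\eff_\beta>1$.
\end{lemma}

\begin{proof}
Suppose that $1+\eta\le F$, and put $\Delta=2x-x^2$. Then $0<\eta\le(\Delta-\xi)/(1-x)^2$. Since $c=(1-\xi)/x$, Lemma~\ref{l2}(b) gives
\begin{equation}\label{star}
k^3\le\frac{b^2c\,\xi(\Delta-\xi)^2}{(1-x)^4}=\frac{b^2\xi(1-\xi)(\Delta-\xi)^2}{x(1-x)^4}.
\end{equation}
We find a contradiction in each of four cases.

\emph{Case 1: $b\ge1/2$ and $x\le1/2$.} By Lemma~\ref{l2}(a) and $a\ge1/2$,
\[
b\le\min\Big\{\frac{\xi}{x^2},\ \frac{1-\xi}x-\frac12\Big\}.
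\]
For fixed $x$, the two bounds cross at $\xi_*=\Delta/(2+2x)\in[\Delta/3,\Delta/2]$. Insert the minimum in the last member of \eqref{star}. The result increases in $\xi$ on $(0,\xi_*]$, because $\xi(1-\xi)$ and $\xi(\Delta-\xi)$ do. It decreases on $[\xi_*,\Delta)$ while the bound on $b$ is positive, because $\xi(\Delta-\xi)^2$ does. Evaluating at $\xi_*$ gives
\[
k^3\le\Big(\frac{1-x/2}{1-x^2}\Big)^4\cdot\frac{(1-x/2)(1+2x)}{1+x}\cdot\frac{(1+2x)(1+x^2/2)}{1+x}.
\]
Let $\delta=x(1/2-x)/(1+x)\in[0,1)$. The three factors equal
\[
\Big(1-\frac{\delta}{1-x}\Big)^4,\qquad 1+\delta,\qquad 1+2x^2+\delta(2+x).
\]
The first is at most $(1-\delta)^4$ and the third is at most $(1+2x^2)(1+\delta)^3$. Hence $k^3\le1+2x^2$. On the other hand, $1/b\ge x^2/\xi_*$ and $1/c\ge x$, so
\[
k^3>1+\frac{x(4+x)}{3(2-x)}\ge1+2x^2 .
\]
The last step is equivalent to $(1-2x)(4-3x)\ge0$. This is a contradiction.

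If $b\ge1/2$ and $x>1/2$, then $c<2$, so $n\le2$. The next two cases cover this.

\emph{Case 2: $b\ge1/2$, $x>1/2$ and $n=2$.} Lemma~\ref{l2}(a) reads $bx(1+x)\le1-x$. Thus $b<2/3$ and $x<3/5$. Also $\xi(\Delta-\xi)^2\le4\Delta^3/27\le x^3/2$. So \eqref{star} gives $k^3\le1/\{2(1-x^2)^2\}<1.23$. But $k>7/6$.

\emph{Case 3: $b\ge1/2$, $x>1/2$ and $n=1$.} By Lemma~\ref{l2}(d), $b<1$ and $c<3/2$. Keep $b$ fixed, put $\xi=1-cx$, and increase $x$ to $1/(b+1)$. Along the way $\xi\ge1/(2b+2)>1/4$, so the logarithmic derivative of $\xi/(1-x)^4$ is $4/(1-x)-c/\xi>8-6$. The positive factor $\Delta-\xi$ also increases. With $u=1/b>1$, \eqref{star} therefore gives
\[
k^3\le\frac{(u+2)(u+3)^2}{16(u+1)}\le\frac{(u+3)(u+5)}{16}\le\Big(1+\frac u4\Big)^2 .
\]
But $c\le2b$ implies $k\ge1+u/6$, and $(1+u/6)^3>(1+u/4)^2$.

\emph{Case 4: $b<1/2$.} Put $u=1/b>2$. We have $e^{-\psi(b)}\ge e^{u-\psi(3/2)}>0.96e^u$ and $e^u\ge(2eu/5)^{5/2}>1.23u^{5/2}$. By Lemma~\ref{l2}(c),
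\begin{equation}\label{smallb}
1+\eta>1.18\,u^{3/2}(1+au)^{1/n}>1.66\,u\,(1+au)^{1/n}.
\end{equation}
For $n=1$, Lemma~\ref{l2}(d) gives $F\le(1+u)(1+u/2)\le1.5u(1+u/2)$.

For $n=2$, we have $F\le4$ if $x\le1/2$. If $x>1/2$, then $1-x\ge bx(1+x)$ gives $F\le c/\{b^2x(1+x)^2\}$. In both cases $F\le\frac89u(1+u)<1.09u^{3/2}(1+u)^{1/2}$.

For $n=3$, we have $F\le(1-1/c)^{-2}=\{(3u+2)/(u+2)\}^2\le2u$. The last step is $(u-2)(2u^2+3u+2)\ge0$. Also $2<1.66\cdot4^{1/3}$.

In each instance \eqref{smallb} contradicts $1+\eta\le F$.
\end{proof}

\section{Proofs of Theorems \ref{t1}(b) and \ref{t2}}

By equivariance we take $\bb_0=\bs0$. We write $\ave$ for $M^{-1}\sum_m$, and $C$ for constants that depend only on $n$, $\nu_0$ and the design. Put $\lambda=\nu\sigma^2\in(0,\infty]$ and $W_m=(1+d_m/\lambda)^{-1}$. The likelihood equation for $\sigma$ gives
\begin{equation}\label{scaleeq}
\ave W_m=w,\qquad \ave d_mW_m=nw\sigma^2 .
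\end{equation}

The fit exists almost surely once $M\ge2p/w_0$. Indeed, almost surely no $\bb$ fits $p+1$ subjects exactly. So the $(p+1)$th smallest $d_m$ is bounded away from zero, uniformly in $(\bb,\bt)$. By \eqref{scaleeq}, the best $\sigma^2$ is at least that value divided by $2n$. With $\sigma$ bounded below, the likelihood tends to zero as $\sigma$ or any fitted value diverges.

\begin{lemma}\label{l5}
Assume (C1)--(C3). Let the scales be nonrandom and depend on $M$, with $\ave S_m=1$. Suppose that their empirical law converges weakly to a law $H$ on $[0,\infty)$, possibly degenerate. Fix $\epsilon>0$ and let $\T^\epsilon=\T_H\cap\{\sigma\ge\epsilon\}$.
\begin{description}
\item[(a)] For $r>0$, $\limsup\Pp(\sqrt M|\widehat\bb|>r,\ \widehat\sigma<\epsilon)\le C\epsilon/r$. If $H(\{0\})=0$ and $\epsilon$ is small enough, then $\Pp(\widehat\sigma<\epsilon)\to0$.
\item[(b)] If $\T^\epsilon$ is empty, then $\Pp(\widehat\sigma\ge\epsilon)\to0$. Otherwise, every subsequence has a further subsequence along which the following holds. There are random vectors, equal to $\sqrt M\widehat\bb$ on $\{\widehat\sigma\ge\epsilon\}$, that converge in distribution to a mixture over $\T^\epsilon$ of the laws $\mathrm N_p(\bs0,V_\beta\I^{-1})$.
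\end{description}
\end{lemma}

\begin{proof}
Put $\bs h=\bb/\sqrt\lambda$, let $W_m^0$ be $W_m$ at $\bb=\bs0$, and define
\[
\Lambda_m=\log(W_m^0/W_m),\qquad
\bs\Psi_M(\bt,\lambda)=M^{-1/2}\sum_mW_m^0\bs A_m^\top\bs R_m(\bt)^{-1}\bs e_m .
\]
Steps 1 and 2 use four families of functions: $W_m$, $\Lambda_m/\log(2+|\bs h|)$, the Hessian of $\Lambda_m$ in $\bs h$, and the summands of $\bs\Psi_M$. The first three are uniformly bounded. For $\lambda\le\lambda_*$, the fourth has envelope $C\min(|\bs e_m|,\sqrt{\lambda_*})$.

For fixed $\bt$, each family is definable in the real exponential field as a family of functions of $(\bs A_m,\bs R_m(\bt),\bs e_m)$. Such families have finite Vapnik--Chervonenkis dimension \citep{Wilkie96,Laskowski92}. Each is also Lipschitz in $\bt$, with constant a multiple of its envelope. So all four have polynomial covering numbers, uniformly over measures. The uniform laws of large numbers and maximal inequalities for independent summands therefore apply \citep{Pollard90}.

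\emph{Step 1: linearization.} Let $\bs e\sim\mathrm N_n(\bs0,\bs\Sigma)$ and $Q(\bs v)=(\bs e-\bs v)^\top\bs R^{-1}(\bs e-\bs v)$. Then
\[
\E e^{-uQ(\bs v)}=|\bs I+2u\bs R^{-1}\bs\Sigma|^{-1/2}\exp\{-u\,\bs v^\top(\bs R+2u\bs\Sigma)^{-1}\bs v\}.
\]
Apply this, given the design, to $\bs e_m/\sqrt\lambda$. Integrating against $e^{-u}du$ shows that $\E W_m\to0$ as $S_m/\lambda\to\infty$, uniformly in $(\bb,\bt)$. By \eqref{scaleeq} and the uniform law, with probability tending to one,
\begin{equation}\label{adm}
\text{at least $w_0M/2$ subjects have } S_m\le C\widehat\lambda .
\end{equation}
Now use $\log(1+Q)=\int_0^\infty(1-e^{-uQ})e^{-u}u^{-1}du$. It shows that $\E\Lambda_m>0$ for $\bs h\ne\bs0$, whatever the scale. Restricting the integral to $u\le1$ and using (C1) gives $\E\Lambda_m\ge C^{-1}\log(1+|\bs h|^2)$ when $S_m\le C\lambda$. So for every $\lambda$ with property \eqref{adm},
\begin{equation}\label{curv}
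\ave\E\Lambda_m\ge C^{-1}\log(1+|\bs h|^2).
\end{equation}
At the fit, $\ave\Lambda_m\le0$. The uniform law then gives $\widehat{\bs h}\to\bs0$ in probability.

Let $\bs J_M(\bt,\lambda)$ be half the Hessian of $\ave\E\Lambda_m$ at $\bs h=\bs0$. By \eqref{curv}, $\bs J_M\succeq C^{-1}\bs I$ for such $\lambda$. The Hessian of $\Lambda_m$ is uniformly Lipschitz in $\bs h$. Expanding the likelihood equation for $\bb$ therefore gives
\begin{equation}\label{lin}
\sqrt M\,\widehat\bb=\{\bs J_M(\widehat\bt,\widehat\lambda)+o_P(1)\}^{-1}\bs\Psi_M(\widehat\bt,\widehat\lambda).
\end{equation}
When $\widehat\lambda=\infty$, this follows directly from the least squares formula.

\emph{Step 2: a bound for the score.} Condition on the designs and on the $\bs e_m$ up to sign. Then $\bs\Psi_M$ is a Rademacher process, and the set of $\lambda$ below is a fixed interval. The maximal inequality gives, for every $r>0$,
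\begin{equation}\label{max}
\E\sup\big\{|\bs\Psi_M(\bt,\lambda)|:\ \ave\min(|\bs e_m|^2,\lambda)\le r^2\big\}\le Cr .
\end{equation}
The same holds if both sums are restricted to a nonrandom set of subjects. With no restriction on $\lambda$, the bound is $C\,\E(\ave|\bs e_m|^2)^{1/2}\le C$. Hence $\sqrt M\widehat\bb=O_P(1)$.

Next, $\min(d_m,\lambda)\le2d_mW_m$, so at the fit
\begin{equation}\label{trunc}
\min(|\bs e_m|^2,\widehat\lambda)\le C(d_mW_m+|\widehat\bb|^2).
\end{equation}
By \eqref{scaleeq}, $\ave\min(|\bs e_m|^2,\widehat\lambda)\le C\widehat\sigma^2+o_P(1)$. With \eqref{lin} and \eqref{max}, this proves the first claim in (a). If $H(\{0\})=0$, then \eqref{adm} bounds $\widehat\lambda$ away from zero, and the same inequality does so for $\widehat\sigma$. This proves (a).

\emph{Step 3: the limit criterion.} Let $L(\bb,\bt,\sigma,\nu)=\E\ell_1$, computed with $S_1\sim H$. If $H$ is the point mass at zero, then $L$ is unbounded and $\T_H$ is empty. Otherwise we claim that the maximizers of $L$ are $\{(\bs0,\bt_0)\}\times\T_H$.

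Step 1 forces $\bb=\bs0$; for $\nu=\infty$ this is immediate. Given the design, let $e^{v_1},\ldots,e^{v_n}$ be the eigenvalues of $\sigma^{-2}\bs R_1(\bt)^{-1}\bs R_1(\bt_0)$. Apart from terms free of $(\bt,\sigma)$, the conditional mean of $\ell_1$ is
\[
\frac12\sum_iv_i-c\,\E\log\Big(1+\frac S\nu\sum_ie^{v_i}z_i^2\Big).
\]
This function, and its limit at $\nu=\infty$, is symmetric and strictly concave. At a maximizer of $L$, therefore, almost surely every $e^{-v_i}$ equals the unique best $\sigma^2$ for that $\nu$. Condition (C3) gives the claim.

We have $\ell_m\le C-n\log\sigma$, and the maximum of $\ave\ell_m$ is bounded below in probability. So $\widehat\sigma=O_P(1)$. On compact parameter sets with $\nu<\infty$, the function $\ell_m$ and its Lipschitz constant are at most a multiple of $1+\log(1+|\bs e_m|^2)$. All moments of this bound are bounded on average, since $\ave S_m=1$. Hence $\ave\ell_m$ and its mean converge to $L$ uniformly on such sets.

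On compact sets that include $\nu=\infty$, we still have $\ave\ell_m\le L+o_P(1)$ uniformly. To see this, truncate $d_m$ from above, which increases $\ell_m$. Pass to the limit, and then remove the truncation by Dini's theorem.

By continuity, $\sup L$ is approached with $\nu<\infty$. So on $\{\widehat\sigma\ge\epsilon\}$, the distance from the fit to $\{(\bs0,\bt_0)\}\times\T^\epsilon$ tends to zero in probability, where $\nu$ is measured by $1/\nu$. If $\T^\epsilon$ is empty, that event has vanishing probability.

\emph{Step 4: nondegenerate $H$.} By Lemma~\ref{l1}, $\T^\epsilon$ consists of finitely many isolated points $(\sigma_j,\nu_j)$ with $\nu_j<\infty$. Choose disjoint compact neighbourhoods $\mathcal N_j$ of $(\bs0,\bt_0,\sigma_j,\nu_j)$ that contain no other maximizer of $L$ and no point with $\nu=\infty$. On $\mathcal N_j$, the maximizers of $\ave\ell_m$ and of its mean both tend to this point. The empirical process of $\ell_m$ is asymptotically equicontinuous there, by the Lipschitz bound in Step 3. Thus
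\[
\sqrt M\sup_{\mathcal N_j}\ave\ell_m=\tau_{jM}+Y_{jM}+o_P(1),
\]
where $\tau_{jM}$ is nonrandom and $Y_{jM}$ is the empirical process at $(\bs0,\bt_0,\sigma_j,\nu_j)$.

By Lyapunov's theorem, the $Y_{jM}$ and the $\bs\Psi_M(\bt_0,\lambda_j)$ are jointly asymptotically normal. The former are even in each error, and the summands of the latter are odd. So the two blocks are uncorrelated, and independent in the limit. The limits of $Y_{iM}-Y_{jM}$, $i\ne j$, have positive variance, since the ratio of two distinct $t$ densities is not constant.

Pass to a subsequence along which each $\tau_{jM}-\max_i\tau_{iM}$ converges in $[-\infty,0]$. The index of the best neighbourhood is then unique with probability tending to one. It converges in distribution, and is asymptotically independent of the $\bs\Psi_M(\bt_0,\lambda_j)$. At the $j$th point, $\bs J_M\to a^{-1}\E[XW]\,\I$ by \eqref{stein}, and $\bs\Psi_M$ is asymptotically equicontinuous with limiting covariance $a^{-1}\E[SXW^2]\,\I$. Now \eqref{lin} gives (b). On $\{\widehat\sigma<\epsilon\}$, we define the required vector as $\bs J_M^{-1}\bs\Psi_M$ at the selected point.

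\emph{Step 5: $H$ is the point mass at $s>0$.} Here $\T_H=\{(\sqrt s,\infty)\}$ and $V_\beta=s$. On $\{\widehat\sigma\ge\epsilon\}$, \eqref{scaleeq} gives $\ave d_mW_m\to ns$ at the fit. The subjects with $S_m\le2s$ already contribute $ns+o_P(1)$. So the others contribute $o_P(1)$. By \eqref{trunc} and \eqref{max}, their part of $\bs\Psi_M(\widehat\bt,\widehat\lambda)$ is also $o_P(1)$.

For $S_m\le2s$, the summands of $\bs\Psi_M$ are Lipschitz in $(\bt,1/\lambda)$ with constant $C(1+|\bs e_m|^3)$. By equicontinuity,
\[
\bs\Psi_M(\widehat\bt,\widehat\lambda)=M^{-1/2}\sum_{S_m\le2s}\bs A_m^\top\bs R_m(\bt_0)^{-1}\bs e_m+o_P(1)
\]
on $\{\widehat\sigma\ge\epsilon\}$. The sum tends to $\mathrm N_p(\bs0,s\I)$, and $\bs J_M\to\I$. This gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}(b)]
Condition on the scales and divide them by their average. Almost surely the average tends to $\E S$, and Lemma~\ref{l5} applies with no atom at zero. For small $\epsilon$, every subsequential limit of $\sqrt M\widehat\bb$ is therefore a mixture of the laws $\mathrm N_p(\bs0,V_\beta\I^{-1})$ over $\T_H$. A centred normal law with a smaller covariance gives at least as much probability to each $K\in\mathcal K$ \citep{Anderson55}. Fatou's lemma removes the conditioning. If $\T_H$ is a single point, all subsequential limits agree.

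The same argument with $\nu$ held at $\infty$ gives the limit of the Gaussian fit stated in Section 2. There the law of large numbers applies to $d_m$, because $\E S<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
The supremum is nonnegative. If it does not tend to zero, there are $\delta>0$, a subsequence, scales and sets $K_M\in\mathcal K$ with
\begin{equation}\label{contra}
\Pp(\sqrt M\widetilde\bb\in K_M)\ge\Pp(\sqrt M\widehat\bb\in K_M)+\delta .
\end{equation}
By scale equivariance we may take $\ave S_m=1$. Along a further subsequence, the empirical law of the scales converges to some $H$ with mean $\mu\le1$.

Put $\I_m=\bs A_m^\top\bs R_m(\bt_0)^{-1}\bs A_m$. Given the designs, $\sqrt M\widetilde\bb$ is centred normal with covariance
\[
\bs\Omega_M=(\ave\I_m)^{-1}(\ave S_m\I_m)(\ave\I_m)^{-1}.
\]
Truncating the $S_m$ shows that $\bs\Omega_M\succeq\{\mu-o_P(1)\}\I^{-1}$. By (C4), also $\bs\Omega_M\succeq C^{-1}\bs I$. A set in $\mathcal K$ that omits a point of norm $r$ lies in a slab of half-width $r$. So \eqref{contra} implies that all the $K_M$ contain a closed ball of some fixed radius $r>0$.

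Choose $\epsilon$ so that the bound in Lemma~\ref{l5}(a) is less than $\delta/2$. If $\T^\epsilon$ is empty, then $\Pp(\sqrt M\widehat\bb\in K_M)\ge1-\delta/2-o(1)$, which contradicts \eqref{contra}.

Otherwise $\mu>0$. At all points of $\T^\epsilon$ we have $0<V_\beta\le\mu$, by Lemmas~\ref{l3} and \ref{l4} or by Step 5. Let $\bs\zeta_M$ be the vectors of Lemma~\ref{l5}(b). Weak convergence to an absolutely continuous law is uniform over convex sets \citep{Rao62}. Applying Anderson's inequality twice gives
\begin{align*}
\Pp(\sqrt M\widehat\bb\in K_M)&\ge\Pp(\bs\zeta_M\in K_M)-\delta/2-o(1)\\
&\ge\Pp\{\mathrm N_p(\bs0,\mu\I^{-1})\in K_M\}-\delta/2-o(1)\\
&\ge\Pp(\sqrt M\widetilde\bb\in K_M)-\delta/2-o(1).
\end{align*}
This again contradicts \eqref{contra}.
\end{proof}

\section{Proof of Theorem \ref{t1}(c)}

For each $n$ choose any point of $\T_H$. Put $\widetilde S=SX/a$, which tends to $S$ in probability as $n\to\infty$. Then
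\[
Z=\frac{\sigma^2}{w\sigma^2+\bar w\widetilde S}=1-\bar wD,\qquad D=\frac{\widetilde S-\sigma^2}{w\sigma^2+\bar w\widetilde S}.
\]
We have $\E D=0$ and $1-\sigma^2/\widetilde S\le D\le\widetilde S/\sigma^2-1$. Hence
\begin{equation}\label{sigb}
1/\E\widetilde S^{-1}\le\sigma^2\le\E\widetilde S,
\end{equation}
and $\sigma$ stays in a compact subset of $(0,\infty)$.

If $\nu>\nu_0$, equality in \eqref{gap} and the bound $\psi'(u)\le1/u+1/u^2$ give
\[
\E[\rho(Z)D^2]=G/\bar w^2\le1/(\bar wb)=1/a+1/b .
\]
Since $S$ is nondegenerate, Fatou's lemma along subsequences bounds the left side away from zero. So $b$ is bounded and $w\to0$.

The variables $Z\le\sigma^2/(\bar w\widetilde S)$ and $1/Z$ are uniformly integrable. Therefore $\sigma^2\to1/\E S^{-1}$ and $\xi\le\E[WZ]/\bar w\to0$. Also $x\to0$. By \eqref{effform}, $\eff_\beta\to\E S\,\E S^{-1}$. Moreover $G\to\E\log S+\log\E S^{-1}$, and \eqref{gap} shows that
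\begin{equation}\label{nulim}
\nu\to\max(\nu_0,\nu_H),\quad\text{where}\quad\log\frac{\nu_H}2-\psi\Big(\frac{\nu_H}2\Big)=\E\log S+\log\E S^{-1}.
\end{equation}

For sharpness, let $S=1/z$ with probability $\pi$ and $S=1$ otherwise. As $\pi\to0$ we have $1/\nu_H\sim\pi(z-1-\log z)$ and $\E S\,\E S^{-1}-1\sim\pi(z-1)^2/z$. Letting $n\to\infty$ and then $\pi\to0$ gives
\[
(\eff_\beta-1)\frac{\nu(\nu+n)}n\to\frac{(z-1)^2}{z(z-1-\log z)}.
\]
This tends to one as $z\to\infty$. \qed

\section{Proof of Theorem \ref{t3}}

(a) Rescale so that $|\bs R(\bt)|=1$ for all $\bt$. This does not change the estimators of $\bb$ and $\bt$. The matrices $\bs D_j=\bs R^{-1/2}(\partial_j\bs R)\bs R^{-1/2}$ at $\bt_0$ are then traceless and linearly independent. Let $\I_\theta$ have entries $\mathrm{tr}(\bs D_j\bs D_l)/2$.

Put $\bs u=\bs z_1/|\bs z_1|$ and $X=|\bs z_1|^2/2$. The score for $\theta_j$ at $(\bb_0,\bt_0)$ is $cB\,\bs u^\top\bs D_j\bs u$, which has mean zero for every $(\sigma,\nu)$. The quadratic forms $\bs u^\top\bs D_j\bs u$ have covariance matrix $\I_\theta/\{a(a+1)\}$. The expected negative derivative of the score equals its covariance with the true score given $S$, which is $X\,\bs u^\top\bs D_l\bs u$. So the covariance and the expected negative derivative are
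\[
\frac{c^2\,\E B^2}{a(a+1)}\,\I_\theta\qquad\text{and}\qquad\frac{c\,\E[XB]}{a(a+1)}\,\I_\theta .
\]
Cross terms with $\bb$ vanish by parity. The fit is consistent by Section S3, and near its limit the score is bounded with bounded continuous derivatives. A Taylor expansion gives the stated limit. For the Gaussian fit, replace $cB$ by $SX/\sigma^2$ and use $\E S^2<\infty$.

(b) Let $\E^+$ denote expectation given $S$ when $X\sim\mathrm{Gamma}(a+1,1)$. Put $f(S)=\E^+B=\E[XB\mid S]/a$. Since $B=UW$ and $B(1-B)$ is concave in $B$,
\[
\E[B^2\mid S]=\frac{aS}{b\sigma^2}\,\E^+[BW]\le\frac{aS}{b\sigma^2}\,\E^+B\ \E^+W=f(S)\,\E[B\mid S]<f(S)^2 .
\]
The function $f$ increases and $f(S)/S$ decreases. As in Proposition 1 of \citet{Bryan24}, apply Chebyshev's association inequality twice, here under the law proportional to $S\,dH$. This gives
\[
\E f^2\le\frac{\E f}{\E S}\,\E[Sf]\le\Big(\frac{\E f}{\E S}\Big)^2\E S^2 .
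\]
Hence $V_\theta<(1+1/a)\,\E S^2/(\E S)^2$, which is the lower bound.

For sharpness, fix $\pi\in(w_0,1)$. Let $S=\epsilon$ with probability $\pi$ and $S=1$ otherwise. As $\epsilon\to0$,
\[
L_H(\sqrt\epsilon,\nu_0)=\tfrac12(\nu_0+n)(\pi-w_0)\log(1/\epsilon)+O(1)\to\infty .
\]
Since $L_H\le C-n\log\sigma$, we have $\sigma\to0$ at all pseudo-true values. The equation $c\,\E B=a$ gives $(1-\pi)\,\E[X/(\sigma^2+X/c)]\le a$, so $c$ stays bounded. Thus $B\to1$ on $\{S=1\}$. Since $\E B\le1-w_0$, we also have $\E[B;\,S=\epsilon]\le\pi-w_0+o(1)$.

Let $\epsilon\to0$ and then $\pi\downarrow w_0$. The difference between $B$ and the indicator of $\{S=1\}$ tends to zero in probability. Hence $V_\theta\to(a+1)/\{a(1-w_0)\}$, while $\E S^2/(\E S)^2\to1/(1-w_0)$. So $\eff_\theta\to a/(a+1)=n/(n+2)$. \qed

\section{Proof of Theorem \ref{t4}}

(a) The sandwich covariance is $\bs J^{-1}\bs\Gamma\bs J^{-1}$, where $\bs J=\sum_gq_g\alpha_g\I_g$ and $\bs\Gamma=\sum_gq_g\gamma_g\I_g$. By Lemma~\ref{l3}, $2\alpha_g-\gamma_g\ge1/\mu_g$, with equality for a Gaussian group. Since $(\bs J-\bs\Gamma)\bs\Gamma^{-1}(\bs J-\bs\Gamma)\succeq\bs0$,
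\[
\bs J\bs\Gamma^{-1}\bs J\succeq2\bs J-\bs\Gamma\succeq\sum_gq_g\I_g/\mu_g .
\]

(b) Take two groups with separate mean parameters and known $\bs R_m$. Let $S=1/3$ with probability $\pi$ and $S=1$ otherwise. Fix $n_1\ge4$. As $q_1\to0$, the shared pseudo-true values approach those of group 2. As $n_2\to\infty$, these converge to the limits found in Section S4. By \eqref{nulim}, the limit $t$ of $1/(b\sigma^2)$ satisfies $t\sim2(2-\log3)\pi$ as $\pi\to0$.

In group 1, $W=1/(1+tSX)$ and $V_\beta=a\,\E[SXW^2]/(\E[XW])^2$, with $a=n_1/2$. Expanding in $t$ gives
\[
\E S/V_\beta=1+(a+1)\,t\,(2\Var S-t)+O(\pi^3).
\]
Here $2\Var S\sim8\pi/9$, and $8/9<2(2-\log3)$. So the efficiency in group 1 is below one for small $\pi$, then large $n_2$, then small $q_1$.

(c) Take $\bs R_m=\bs I$ and spherical errors with $|\bs e_m|^2/2=Q$. Replace $SX$ by $Q$ and $\E S$ by $\E Q/a$. Direct differentiation gives $\alpha=\E[W-WB/a]/(w\sigma^2)$. So \eqref{score}, \eqref{effform}, \eqref{Zmom}, \eqref{gap} and \eqref{sigb} remain valid.

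Put $\rho_0=\rho(1/2)=4\log2-2\in(3/4,1)$. Let $Q=r$ with probability $\pi=2a/(\rho_0r^2)$ and $Q=a$ otherwise, and let $r\to\infty$. Then $\E Q\to a$ and $\E Q^2\to a^2+2a/\rho_0>a(a+1)$. As in Lemma~\ref{l1}, every pseudo-true $\nu$ is finite for large $r$. By \eqref{sigb}, $\sigma\to1$.

The criterion converges, uniformly in $\nu$ and locally uniformly in $\sigma$, to the criterion for $Q\equiv a$. At $\sigma=1$, the latter has derivative $\psi(c)-\psi(b)-\log(c/b)>0$ in $b$. Hence $b\to\infty$, and equality in \eqref{gap} gives $G\sim a/(2b^2)$.

Let $z_1>1$ and $z<1$ be the values of $Z$ at $Q=a$ and $Q=r$. Since $\E Z=1$, we have $z_1-1=\pi(1-z)/(1-\pi)$. Thus
\[
G\sim\pi(1-z)^2\rho(z),\qquad\frac{1-z}z\sim\frac1z-\frac1{z_1}=\frac{w(r-a)}{b\sigma^2}\sim\frac rb .
\]
Comparing the two expressions for $G$ gives $z^2\rho(z)\to\rho_0/4$. The function $z^2\rho(z)$ is strictly increasing, so $z\to1/2$ and $b\sim r$. By \eqref{Zmom}, $b\eta\to1/\rho_0$ and $b\xi\to1/(2\rho_0)$. Also $bx\to1$. Therefore
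\[
b(\eff_\beta-1)\to\frac3{2\rho_0}-2<0 .
\]
So the efficiency is below one for large $r$. \qed

\end{document}
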